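\documentclass{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mprob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Gc}{\mathcal{G}_{n,d,D}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\Abar}{\bar{A}}

\begin{document}

\begin{center}
{\bf{\LARGE{Node-private community estimation in arbitrary graphs: Instance-optimal algorithms and degree-dependent lower bounds}}} \\
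\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\vspace*{.2in}
\end{center}

\begin{abstract}
We determine how well a graph can be clustered under $(\epsilon,\delta)$-node differential privacy when no random graph model is assumed. Quality is measured by any Lipschitz function of the edge counts between communities, such as modularity or cut size. The answer is governed by the average degree $d$ and the maximum degree $D$. If $d$ exceeds $\sqrt{D}$ by a polylogarithmic factor, one mechanism is asymptotically optimal on every graph simultaneously, and the only cost of privacy is that each node must randomize its own label. For example, on each such graph, the best modularity of a private bipartition is $\tanh^2(\epsilon/2)$ times the non-private optimum, up to $o(1)$. Below $\sqrt{D}$, there are graphs of constant modularity on which no mechanism with fixed $\epsilon$ does better than $o(1)$. In the regime $\epsilon \succsim \log(1/\delta)$, the non-private optimum can be approached if and only if $\epsilon \gg D/d^2$, whereas pure privacy requires $\epsilon \gg D/d$. For two communities, a polynomial-time algorithm attains the guarantees of semidefinite programming, followed by randomized response, at the same scale up to one logarithmic factor. The algorithms publish a very noisy copy of a near-optimal partition and decode it by a stable convex program. The copy comes from a new selection mechanism, based on the R\'{e}nyi center, whose error does not depend on the number of candidates.
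\end{abstract}

\section{Introduction}

A community estimate assigns a label to every individual in a network. Node differential privacy asks that the published labels reveal little about the connections of any one individual. These goals conflict in two ways. The label of a node describes that node, and the connections of a node are also evidence about the labels of all the others.

So far, this conflict has been studied in the stochastic block model (SBM)~\cite{MDFL26, KZ26, MKLZ26}. An SBM has a single dominant partition and nearly equal degrees. Observed networks need not have either property. They may have exponentially many unrelated partitions of almost the same quality, so that rewiring one node changes the best one completely. They may also have hubs, on which the labels of many other nodes depend.

Our starting point is the work of Marchis, D'souza, Fl\'{i}dr, and Loh~\cite{MDFL26}, who studied how fast $\epsilon$ must grow for consistent estimation in SBMs. They asked whether lower bounds on $\epsilon$ can depend on the degree, and whether efficient algorithms need a larger $\epsilon$ than inefficient ones. One of their lower bounds, which exchanges two nodes in the input of a symmetric mechanism, holds for every fixed graph. This suggests that the price of node privacy might be identified graph by graph. We show that it can, and we address both questions in this model-free setting.

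\subsection{Main contributions}

Consider graphs with average degree at most $d$ and maximum degree at most $D$. Let $\OPT(G)$ be the best value of a clustering criterion on $G$. Let $\OPT_\epsilon(G)$ be the best value when every node draws its label from its own distribution, and these distributions agree up to a factor of $e^\epsilon$. The distributions may be chosen with full knowledge of $G$, so this benchmark only charges for what a label reveals about its own node.

First, we give a node-private mechanism that attains $\OPT_\epsilon(G) - o(1)$ on every graph, for any fixed $\epsilon>0$, once $d \gg \sqrt{D}\log^{3/2}(1/\delta)$ (Theorem~\ref{ThmMain}). Second, we prove a matching converse for each individual graph (Theorem~\ref{ThmConverse}). For $\delta = 1/\mathrm{poly}(n)$, these results cover all regular graphs of degree $d \gg \log^3(n)$, and all graphs of average degree $d \gg \sqrt{n}\log^{3/2}(n)$.

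Third, we prove a degree-dependent lower bound (Theorem~\ref{ThmDegree}). It shows that $\sqrt{D}$ is the correct threshold, and it identifies the growth rate of $\epsilon$ needed for consistency (Corollary~\ref{CorRate}). Without a degree bound, the rate is $n/d^2$ under approximate privacy and $n/d$ under pure privacy. Fourth, for two communities, we give a polynomial-time algorithm that works down to the same threshold, up to one logarithmic factor (Theorem~\ref{ThmSDP}). Table~\ref{tab1} summarizes the results.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Goal} & \textbf{Regime} & \textbf{Possible if} & \textbf{Impossible if} \\
\hline
$\OPT_\epsilon - o(1)$ & $\epsilon$ fixed & $d \gg \sqrt{D}\,\ell^{3/2}$ & $d \ll \sqrt{D}$ \\
\hline
$\OPT - o(1)$ & $\epsilon \succsim \ell$ & $\epsilon \gg D/d^2$ & $\epsilon \precsim D/d^2$ \\
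\hline
$\OPT - o(1)$ & $\delta = 0$ & $\epsilon \gg D/d$ & $\epsilon \precsim D/d$ \\
\hline
Modularity $\Omega(1)$ when $\OPT = \Omega(1)$ & $\epsilon \succsim \ell$ & $\epsilon \gg \ell D/d^2$, in polynomial time & $\epsilon \ll D/d^2$ \\
\hline
\end{tabular}
\caption{Thresholds as $d \to \infty$, with $\ell = \log(1/\delta)$. The last column refers to two-community modularity, with no restriction on running time.}
\label{tab1}
\end{table}

\subsection{Related work}

Klopp and Zadik~\cite{KZ26} obtained node-private exact recovery in SBMs with $\epsilon \asymp \log(n)$ in exponential time. Polynomial-time consistent estimators appear in~\cite{MDFL26}, and \cite{MKLZ26} reached $\epsilon \asymp \log(n)$ for exact recovery in polynomial time, with high probability. The utility guarantees in these papers use the block model, and their lower bounds on $\epsilon$ do not involve the degree. Our results concern the value of a partition, and do not imply exact recovery.

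Partitioning of arbitrary graphs has been studied under \emph{edge} privacy~\cite{EKKL20, dN25, Dha26, Eli26, CSS26}. The exponential mechanism~\cite{MT07} has additive error of order $n/\epsilon$ there, and group privacy turns this into the condition $\epsilon \gg D/d$ for node privacy. This is the best earlier guarantee that we know for our problem. It is vacuous for small $\epsilon$, even on regular graphs, and it exceeds the rate in Corollary~\ref{CorRate} by a factor of $d$.

We borrow several ideas. Publishing a private signal that individuals interpret using their own data is the billboard approach to joint privacy~\cite{KPRU14, HHRRW14}. The sketch-and-decode method of~\cite{CSS26} is similar in outline, but its decoder is public, while ours must read the graph. Our truncation step is a quadratic version of the linear program in~\cite{BBDS13}; see~\cite{KNRS13} for related reductions and~\cite{ASSSU26} for a randomized projection with a different stability property. Releasing Gaussian samples from a semidefinite program with a log-determinant regularizer is due to~\cite{EKKL20} under edge privacy. The R\'{e}nyi center and the inequality behind its stability come from information theory~\cite{Sib69, vEH14, Nak19}; we have not seen them used for private selection. Our converse combines the exchange argument of~\cite{MDFL26} with the pinning lemma~\cite{Mon08, RT12, BH16}. The degree lower bound is a fingerprinting argument~\cite{BUV14, DSSUV15, SU17}.

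\subsection{Organization}

Section~\ref{SecBackground} defines the problem and the benchmark. Section~\ref{SecHints} presents the general mechanism, and Section~\ref{SecSDP} the polynomial-time one. Section~\ref{SecLower} contains the lower bounds, and Section~\ref{SecDiscussion} lists open questions. Proofs are given in the appendices.

\subsection{Notation}

For a matrix $U$, we write $U_u$ for its $u^{\text{th}}$ row, and $\|U\|_2$ and $\|U\|_F$ for its spectral and Frobenius norms. For $K \subseteq \real^m$, the set $K^n$ consists of the $n \times m$ matrices with rows in $K$, and $\Pi_K$ is the Euclidean projection onto $K$. We write $t_+ = \max\{t,0\}$. The relation $f \precsim g$ means $f \le Cg$, and $f \ll g$ means $f/g \to 0$. Constants $c, C, C_0, C_1$ depend only on the quantities $k$ and $L$ in Assumption~\ref{AssMain}. A prime marks a quantity computed from a second graph $G'$.

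\section{Background and problem setup}
\label{SecBackground}

\subsection{Clustering criteria}

Let $\mathcal{G}_n$ be the set of simple graphs on $[n]$. Let $\Gc$ consist of those with average degree at most $d$ and maximum degree at most $D$. The parameters $1 \le d \le D \le n$ are public, and $D=n$ is allowed.

Let $\mathcal{S}$ be the probability simplex in $\real^k$. We identify a labeling $\theta \in [k]^n$ with its membership matrix in $\mathcal{S}^n$. Given a function $F$ on nonnegative $k \times k$ matrices and an adjacency matrix $A$, define
\begin{equation*}
F_A(Q) = F\left(\frac{Q^TAQ}{nd}\right), \qquad \OPT(G) = \max_{\theta \in [k]^n} F_A(\theta).
\end{equation*}

\begin{assumption}
\label{AssMain}
The number $k \ge 2$ is fixed, $F$ is $L$-Lipschitz in Frobenius norm for a fixed $L$, $n \ge 3$, and $\delta \le 1/n$.
\end{assumption}

This assumption is in force throughout. The two main examples are the \emph{cut} criterion $F(S) = \one^TS\one - \Tr(S)$ and \emph{modularity}~\cite{NG04}, given by $F(S) = \Tr(S) - \|S\one\|_2^2/(\one^TS\one)$, with $0/0=0$. Modularity is Lipschitz because $(a,t) \mapsto \|a\|_2^2/t$ is Lipschitz on the cone $\|a\|_2 \le t$. If the average degree equals $d$, both criteria have their usual normalization.

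\subsection{Differential privacy}

Two graphs are \emph{adjacent at $v$} if they differ only in edges incident to $v$. A mechanism $\calM$ is \emph{$(\epsilon,\delta)$-node DP} if $\mprob(\calM(G) \in S) \le e^\epsilon \mprob(\calM(G') \in S) + \delta$ for all events $S$ and all adjacent $G, G' \in \mathcal{G}_n$. Privacy is thus required on all graphs, and $d$ and $D$ only enter the utility guarantees. Following~\cite{MDFL26}, we call $\calM$ \emph{symmetric} if permuting the nodes of the input permutes the output labels in the same way, in distribution.

\begin{definition}[Local benchmark]
Let $\mathcal{Q}_\epsilon = \{Q \in \mathcal{S}^n: Q_{ua} \le e^\epsilon Q_{wa} \text{ for all } u,w,a\}$, and define $\OPT_\epsilon(G) = \max_{Q \in \mathcal{Q}_\epsilon} F_A(Q)$.
\end{definition}

We use the following abbreviations, the last three for $\delta>0$:
\begin{equation*}
\lambda = \tanh\left(\frac{\epsilon}{2}\right), \qquad \kappa = \frac{\sqrt{D}}{d}, \qquad \ell = \log\left(\frac{1}{\delta}\right), \qquad \Lambda = 1 + \frac{\ell}{\epsilon}, \qquad \rho = \frac{D\Lambda^3}{\epsilon d^2}.
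\end{equation*}
Applying randomized response to an optimal labeling shows that $\OPT_\epsilon \ge \OPT - Ce^{-\epsilon}$ on $\Gc$. For modularity with $k=2$, if $p$ is the first column of $Q \in \mathcal{S}^n$, then
\begin{equation}
\label{EqnMod}
F_A(Q) = \frac{2p^TBp}{nd}, \qquad \text{where } B = A - \frac{(A\one)(A\one)^T}{\one^TA\one} \text{ satisfies } B\one = 0.
\end{equation}
Randomized response maps $p$ to $\frac{1-\lambda}{2}\one + \lambda p$, so $\OPT_\epsilon \ge \lambda^2\,\OPT$ in this case. This procedure is not private, since the optimal labeling can change completely between adjacent graphs.

\section{Node privacy via public hints}
\label{SecHints}

Our mechanism first publishes a \emph{hint}: a near-optimal assignment with so much noise that it uses a vanishing share of the privacy budget. Averaging over neighborhoods removes most of the noise, which allows us to decode an equally good assignment. Rewiring one node moves up to $D$ neighborhood averages by about $1/d$ each. The total change has squared Euclidean norm $D/d^2$, so a little Gaussian noise hides it. The rest of the budget protects the label of the rewired node.

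\subsection{Smooth truncation}

For $G \in \mathcal{G}_n$, let $x \in [0,\infty)^n$ minimize the strongly convex function
\begin{equation*}
\frac12\sum_{u<w} A_{uw}(1 - x_u - x_w)_+^2 + D\sum_u \left(x_u + \frac{x_u^2}{2}\right),
\end{equation*}
and set $\Abar_{uw} = (1-3x_u)_+(1-3x_w)_+A_{uw}$. The following lemma is proved in Appendix~\ref{AppTrunc}:

\begin{lemma}
\label{LemTrunc}
The row sums of $\Abar$ are at most $6D$, and $\Abar = A$ if $G$ has maximum degree at most $D$. If $G, G' \in \mathcal{G}_n$ are adjacent at $v$ and $r_u = \sum_w |\Abar_{uw} - \Abar'_{uw}|$, then
\begin{equation*}
\sum_u r_u \precsim D, \qquad \max_{u \ne v} r_u \precsim 1, \qquad \max_{u,w \ne v} |\Abar_{uw} - \Abar'_{uw}| \le \frac{6}{D}.
\end{equation*}
\end{lemma}

Define the regularized degrees $\omega_u = d + \sum_w \Abar_{uw} \in [d,7D]$, and let
\begin{equation*}
\Omega = \mathrm{diag}(\omega), \qquad N = \Omega^{-1/2}\Abar\Omega^{-1/2}, \qquad \|Q\|_G = \frac{\|N\Omega^{1/2}Q\|_F}{\sqrt{nd}}.
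\end{equation*}
The seminorm $\|\cdot\|_G$ only sees neighborhood sums, but it controls $F_A$ (cf.\ Lemma~\ref{LemBasic}).

\subsection{Stable decoding}

Let $K$ be a compact convex subset of the unit ball of $\real^m$, and let $\eta \in (0,1]$. For a hint $Y \in \real^{n \times m}$, define
\begin{equation*}
\Dec_G(Y) = \mathop{\arg\min}_{Q \in K^n} \left\{\eta^2\|\Omega^{1/2}Q\|_F^2 + \|N(\Omega^{1/2}Q - Y)\|_F^2\right\}.
\end{equation*}
The next result, proved in Appendix~\ref{AppDec}, shows that the decoder is accurate, and stable away from the rewired node. Its constants do not depend on $m$.

\begin{lemma}
\label{LemDec}
\begin{enumerate}
\item[(a)] If $G \in \Gc$ and $Q^* \in K^n$, then
\begin{equation*}
\|\Dec_G(Y) - Q^*\|_G \le 2\eta + \frac{2\|N(Y - \Omega^{1/2}Q^*)\|_F}{\sqrt{nd}}.
\end{equation*}
\item[(b)] Let $G, G' \in \mathcal{G}_n$ be adjacent at $v$. Let $P = I - e_ve_v^T$ and $M = P(N^2 - N'^2)$. Then
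\begin{equation*}
\|P(\Dec_G(Y) - \Dec_{G'}(Y))\|_F^2 \precsim \frac{1}{\eta^4}\left(\kappa^2 + \frac{\|MY\|_F^2}{d}\right).
\end{equation*}
Moreover, $\|M\|_2^2 \precsim 1/d$ and $\|M\|_F^2 \precsim (1+\kappa^2)/d$, and $\|M\Omega^{1/2}Q\|_F^2 \precsim D/d$ for every matrix $Q$ whose rows have norm at most $1$.
\end{enumerate}
\end{lemma}

\subsection{The R\'{e}nyi center mechanism}

It remains to publish the hint. The exponential mechanism over labelings would pay for all $k^n$ candidates. We instead pay only for the information that survives the noise.

Consider finitely many points $z_j \in \real^p$ with scores $s_j \in \real$, and let $\alpha>1$. Write $\phi_z$ for the density of the Gaussian law with mean $z$ and identity covariance. For a probability vector $\mu$, let
\begin{equation*}
h_\mu(y) = \Big(\sum_j \mu_j e^{(\alpha-1)s_j}\phi_{z_j}(y)^\alpha\Big)^{1/\alpha}.
\end{equation*}
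Choose $\mu$ to maximize $\int h_\mu$, and call the density $R = h_\mu/\int h_\mu$ the \emph{R\'{e}nyi center} of the scored points. Recall the divergence $D_\alpha(R\|R') = \frac{1}{\alpha-1}\log\int R^\alpha R'^{1-\alpha}$. The following result is proved in Appendix~\ref{AppRenyi}:

\begin{proposition}
\label{PropRenyi}
Let $\mathcal{Z}$ be the convex hull of the $z_j$'s, and let $Y \sim R$.
\begin{enumerate}
\item[(a)] If $R'$ is a center of another family $(z'_j, s'_j)$ with the same index set, then
\begin{equation*}
D_\alpha(R\|R') \le 2\max_j|s_j - s'_j| + 4\alpha\max_j\max_{z \in \mathcal{Z} \cup \mathcal{Z}'}|\langle z, z_j - z'_j\rangle|.
\end{equation*}
In particular, the center is unique.
\item[(b)] We can couple $Y$ with a random index $J$ such that $s_J \ge \max_j s_j - 2\alpha\max_j\|z_j\|_2^2$ almost surely, and $\E[(Y - z_J)(Y - z_J)^T] \preceq I$.
\item[(c)] We can write $Y = \bar{z} + \xi$, where $\bar{z} \in \mathcal{Z}$ and $\E[e^{\langle t, \xi\rangle}] \le e^{\|t\|_2^2/2}$ for all $t$.
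\end{enumerate}
\end{proposition}

\subsection{Algorithm details}

Take $C_0$ sufficiently large, then $C_1$ sufficiently large, and set
\begin{equation*}
\eta = C_1\rho^{1/11}, \qquad \epsilon' = (1-3\eta)\epsilon, \qquad \alpha = 1 + \frac{2\log(3/\delta)}{\eta\epsilon}, \qquad \sigma^2 = \frac{C_0\Lambda D}{\eta^3\epsilon}, \qquad \beta = \frac{\alpha nd}{\eta\sigma^2}.
\end{equation*}
Let $\mathcal{K}$ be the collection of nonempty sets of the form $\{q \in \mathcal{S}: \pi_a \le q_a \le e^{\epsilon'}\pi_a \text{ for all } a\}$, where each $\pi_a$ equals $e^{-j\eta\epsilon}$ for an integer $0 \le j \le \lceil\log(1/\eta)/(\eta\epsilon)\rceil$.

\begin{algorithm}[h!]
\caption{Private clustering via a public hint}
\label{AlgMain}
\begin{algorithmic}[1]
\State If $\eta > \frac{1}{8k}$, return uniformly random labels. Otherwise, compute $\Abar$ and $\Omega$.
\State Select $K \in \mathcal{K}$ by the exponential mechanism with budget $\eta\epsilon$ and score $\max_{Q \in K^n}F_{\Abar}(Q)$. Let $K_0 \subseteq K$ be a fixed finite $\eta$-net.
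\State Sample $Y/\sigma$ from the R\'{e}nyi center of the points $\Omega^{1/2}Q/\sigma$ with scores $\beta F_{\Abar}(Q)$, indexed by $Q \in K_0^n$.
\State Obtain $\widetilde{Q}$ by adding independent $\mathcal{N}(0,\eta^2)$ noise to the entries of $\Dec_G(Y)$.
\State Independently for each $u$, draw $\thetahat_u$ from the distribution $\Pi_K(\widetilde{Q}_u)$. Return $\thetahat$.
\end{algorithmic}
\end{algorithm}

Our main upper bound is proved in Appendix~\ref{AppMain}:

\begin{theorem}
\label{ThmMain}
For all $\epsilon, \delta > 0$, Algorithm~\ref{AlgMain} is symmetric and $(\epsilon,\delta)$-node DP on $\mathcal{G}_n$. For every $G \in \Gc$, its output satisfies
\begin{equation*}
\E[F_A(\thetahat)] \ge \OPT_\epsilon(G) - C\left(\rho^{1/11} + \frac{1}{\sqrt{d}}\right).
\end{equation*}
\end{theorem}

\begin{remark}
The constant does not depend on $\epsilon$. For fixed $\epsilon$, the error vanishes when $d \gg \sqrt{D}\,\ell^{3/2}$. For $\epsilon \succsim \ell$, we have $\rho \asymp D/(\epsilon d^2)$, with no logarithmic factors.
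\end{remark}

\section{A polynomial-time algorithm}
\label{SecSDP}

Algorithm~\ref{AlgMain} is not efficient. This is to be expected, since its guarantee includes approximating the maximum cut to arbitrary accuracy. We now show that the standard efficient approximations survive node privacy, and again pay only for randomized response.

Let $k=2$, and encode the labels by $\pm1$. For the cut criterion, let $B = -\Abar$. For modularity, let $B$ be the matrix in equation~\eqref{EqnMod}, computed from $\Abar$. Let $\varphi: \real \to [-1,1]$ be a rounding function, and set
\begin{equation*}
\eta = C_1(\ell\rho)^{1/17}, \qquad \epsilon' = (1-3\eta)\epsilon, \qquad m = \lceil\eta^{-2}\rceil, \qquad \sigma^2 = \frac{C_0\ell\Lambda D}{\eta^7\epsilon}.
\end{equation*}

\begin{algorithm}[h!]
\caption{Private bipartition via semidefinite programming}
\label{AlgSDP}
\begin{algorithmic}[1]
\State If $\eta > \frac{1}{16}$, return uniformly random labels. Otherwise, let $K$ be the unit ball of $\real^m$.
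\State Let $X$ maximize $\frac{1}{\eta\sigma^2}\langle B, X\rangle + \log\det(I + \sigma^{-2}\Omega^{1/2}X\Omega^{1/2})$ over $X \succeq 0$ with unit diagonal.
\State Sample the $m$ columns of $Y$ independently from $\mathcal{N}\big(0, (\Omega^{1/2}X\Omega^{1/2} + \sigma^2I)/m\big)$.
\State Obtain $\widetilde{Q}$ by adding independent $\mathcal{N}(0,\eta^2/m)$ noise to the entries of $\Dec_G(Y)$.
\State Independently for each $u$, draw a unit vector $V_u$ with mean $\Pi_K(\widetilde{Q}_u)$, supported on two antipodal points.
\State Sample $g \sim \mathcal{N}(0,I_m)$. Return independent signs $\thetahat_u$ with means $\tanh(\epsilon'/2)\,\varphi(\langle V_u, g\rangle)$.
\end{algorithmic}
\end{algorithm}

The following result is proved in Appendix~\ref{AppSDP}:

\begin{theorem}
\label{ThmSDP}
For all $\epsilon,\delta>0$, Algorithm~\ref{AlgSDP} is $(\epsilon,\delta)$-node DP on $\mathcal{G}_n$. Let $G \in \Gc$ have edge set $E$, and let $\zeta = (\ell\rho)^{1/17} + d^{-1/2}$.
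\begin{enumerate}
\item[(a)] For the cut criterion and $\varphi = \mathrm{sign}$, we have
\begin{equation*}
\E[F_A(\thetahat)] \ge (1-\lambda^2)\frac{|E|}{nd} + 0.878\,\lambda^2\,\OPT(G) - C\zeta.
\end{equation*}
\item[(b)] For modularity, let $q \in (0,1/2]$, and let $\varphi(t)$ be $t/T$ truncated to $[-1,1]$, with $T = C\sqrt{\log(1/q)}$. If $\OPT(G) \ge q$, then
\begin{equation*}
\E[F_A(\thetahat)] \ge \frac{c\lambda^2q}{\log(1/q)} - C\zeta.
\end{equation*}
\end{enumerate}
\end{theorem}

The main terms are what randomized response gives when applied to the non-private algorithms of Goemans and Williamson~\cite{GW95} and Charikar and Wirth~\cite{CW04}.

\begin{remark}
Algorithm~\ref{AlgSDP} solves three strongly convex programs, of size polynomial in $n$ and $\epsilon$, on every input. We analyze their exact solutions. These only serve as parameters of nondegenerate Gaussian laws. Computing them to polynomially many bits in $(n,\epsilon,\ell)$ therefore changes the output by at most $e^{-\epsilon}\delta$ in total variation, which costs a constant factor in $\delta$.
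\end{remark}

\section{Lower bounds}
\label{SecLower}

We first show that the benchmark cannot be exceeded. A statement about an individual graph must exclude mechanisms that have memorized a good labeling of that graph, and symmetry does so. By the symmetrization in~\cite[Proposition 3]{MDFL26}, the bounds also apply to arbitrary mechanisms when the nodes are named in random order. The proof is in Appendix~\ref{AppConverse}.

\begin{theorem}
\label{ThmConverse}
Let $\calM$ be symmetric and $(\epsilon,\delta)$-node DP. Let $G \in \Gc$, and suppose $\kappa \le 1$.
\begin{enumerate}
\item[(a)] Let $G^\circ$, with adjacency matrix $A^\circ$, be obtained from $G$ by isolating each node independently with probability $\kappa^{1/6}$. For every criterion $F$, we have
\begin{equation*}
\E\left[F_{A^\circ}(\calM(G^\circ)) - \OPT_\epsilon(G^\circ)\right] \le C\kappa^{1/6}.
\end{equation*}
\item[(b)] For modularity with $k=2$, we have $\E[F_A(\calM(G))] \le \lambda^2\,\OPT(G) + C\kappa^{1/8}$.
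\end{enumerate}
\end{theorem}

Part (a) is a local minimax bound: no symmetric mechanism beats the benchmark throughout a vanishing neighborhood of any graph. Part (b) holds at the graph itself. Together with Theorem~\ref{ThmMain} and the bound $\OPT_\epsilon \ge \lambda^2\OPT$, it gives the exact price of privacy:

\begin{corollary}
Fix $\epsilon>0$, and suppose $d \gg \sqrt{D}\,\ell^{3/2}$. Uniformly over $G \in \Gc$, the largest expected two-community modularity attained on $G$ by a symmetric $(\epsilon,\delta)$-node DP mechanism is
\begin{equation*}
\tanh^2(\epsilon/2)\cdot\OPT(G) + o(1).
\end{equation*}
Algorithm~\ref{AlgMain} attains this value on all these graphs simultaneously.
\end{corollary}

We next show that the degree condition is needed. The hard instances are bipartite block models, in which about $nd/D$ hubs carry all the information about the mixed memberships of the other nodes. The following two results are proved in Appendices~\ref{AppDegree} and~\ref{AppRate}:

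\begin{theorem}
\label{ThmDegree}
Consider modularity with $k=2$. There is a random graph $G \in \Gc$ with $\E[\OPT(G)] \ge c - C/\sqrt{d}$, such that every $(\epsilon,\delta)$-node DP mechanism satisfies
\begin{equation*}
\E[F_A(\calM(G))] \le C\left(\sqrt{\frac{(1+\epsilon)d^2}{D}} + \frac{1}{\sqrt{d}}\right).
\end{equation*}
If $\delta=0$, the bound also holds with $\sqrt{\epsilon d/D}$ as the first term.
\end{theorem}

\begin{corollary}
\label{CorRate}
Let $d \to \infty$. Call a sequence of $(\epsilon,\delta)$-node DP mechanisms \emph{consistent} if $\OPT(G) - \E[F_A(\calM(G))] \to 0$ uniformly over $G \in \Gc$. Consistent mechanisms exist for every criterion in each of the following cases:
\begin{enumerate}
\item[(a)] $\delta>0$, $\epsilon \succsim \log(1/\delta)$, and $\epsilon \gg D/d^2$;
\item[(b)] $\delta = 0$ and $\epsilon \gg D/d$.
\end{enumerate}
In each case, the last condition is also necessary for two-community modularity.
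\end{corollary}

\begin{remark}
The balanced SBMs in~\cite{MDFL26} have $D \asymp d$, so $D/d^2 \to 0$. The degree obstruction thus vanishes in those models, which is in line with the absence of $d$ from the known lower bounds.
\end{remark}

\section{Discussion}
\label{SecDiscussion}

We have separated the two costs of node privacy in clustering. Protecting the label of a node costs exactly what local randomization costs. Protecting its influence on the other labels costs a budget of order $D/d^2$ under approximate privacy, and $D/d$ under pure privacy. Neither cost requires a random graph model or a unique good partition.

Several questions remain. For fixed $\epsilon$, our degree threshold is determined only up to a factor of $\log^{3/2}(1/\delta)$, and the exponents in our error terms are unlikely to be optimal. Our efficient algorithm treats two communities and loses a logarithmic factor. Extending it to relaxations with constraints on pairs of nodes would require a decoder that preserves those constraints. Finally, our error terms do not vanish for graphs of constant degree, where the two costs may interact.

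\appendix

\section{Auxiliary Results}

\subsection{Properties of the normalized adjacency matrix}

For every $G \in \mathcal{G}_n$, we have
\begin{equation}
\label{EqnN}
\sum_w N_{uw}\sqrt{\omega_w} \le \sqrt{\omega_u}, \qquad \|N\|_2 \le 1, \qquad \|Ne_u\|_2^2 \le \frac1d, \qquad \|N\|_F^2 \le \frac nd.
\end{equation}
The first and third bounds follow from the definitions. The second follows from the first by the Schur test, and the fourth from the third. If $G \in \Gc$, then also $\omega_u \le 2D$ and $nd \le \sum_u\omega_u \le 2nd$.

\begin{lemma}
\label{LemBasic}
Let $G \in \Gc$, and let $Q, U$ have rows of norm at most $1$. Then
\begin{equation*}
\frac{\|Q^TAQ - U^TAU\|_F}{nd} \le \min\Big\{3\|Q - U\|_G, \ \frac{2}{nd}\sum_u\omega_u\|Q_u - U_u\|_2\Big\}.
\end{equation*}
If $U$ has independent rows and $\E[U] = Q$, then $\E\|U - Q\|_G^2 \le 1/d$. Finally, $\|W\|_G^2 \le \frac{1}{nd}\sum_u\omega_u\|W_u\|_2^2$ for every $W$.
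\end{lemma}

\begin{proof}
Write $Q^TAQ - U^TAU = Q^TA(Q-U) + (Q-U)^TAU$. The first bound in the minimum follows from $A = \Omega^{1/2}N\Omega^{1/2}$ and $\|\Omega^{1/2}Q\|_F^2, \|\Omega^{1/2}U\|_F^2 \le 2nd$. The second follows by summing over edges. For independent rows, $nd\,\E\|U-Q\|_G^2 \le \sum_{u,w}A_{uw}/\omega_w \le n$. The last claim follows from $\|N\|_2 \le 1$.
\end{proof}

\subsection{Concentration inequalities}

If $g$ is a standard Gaussian vector and $f$ is $r$-Lipschitz, then $\log\E[e^{t(f(g) - \E f(g))}] \le t^2r^2/2$ for all $t \in \real$~\cite[Theorem 5.5]{BLM13}. We also use the following consequence of the main theorem of~\cite{HKZ12}:

\begin{lemma}[\cite{HKZ12}]
\label{LemHKZ}
Suppose $\E[e^{\langle t,\xi\rangle}] \le e^{\|t\|_2^2/2}$ for all $t$. For any matrix $M$ and $s>0$, we have $\|M\xi\|_2^2 \le 2\|M\|_F^2 + 3s\|M\|_2^2$ with probability at least $1 - e^{-s}$.
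\end{lemma}

\subsection{Privacy results}
\label{AppPrivacy}

For a score of sensitivity $\Delta$ on a finite set $\mathcal{K}$, the exponential mechanism with budget $\epsilon$ is $(\epsilon,0)$-DP. Its expected score is within $2\Delta(1 + \log|\mathcal{K}|)/\epsilon$ of the maximum~\cite{MT07, DR14}.

Fix $G$ and $G'$, and consider a sequence of random variables generated by an algorithm. The \emph{loss} of a variable is the log-ratio of its conditional densities under $G$ and $G'$, given the earlier variables. Suppose that under $G$, the losses sum to at most $\epsilon$ with probability at least $1-\delta$. Splitting any event $S$ according to this one gives $\mprob_G(S) \le e^\epsilon\mprob_{G'}(S) + \delta$. We use two standard tail bounds, each of which holds with probability at least $1 - \delta/3$ under $G$.
\begin{enumerate}
\item[(L1)] If the conditional laws have R\'{e}nyi divergence $D_\alpha \le t$, the loss is at most $t + \log(3/\delta)/(\alpha-1)$. This is Markov's inequality.
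\item[(L2)] If they are Gaussian with covariance $s^2I$ and means at distance $\mu s$, the loss has law $\mathcal{N}(\mu^2/2,\mu^2)$, so it is at most $\mu^2/2 + 2\mu\sqrt{\ell}$. Since $\ell \le \Lambda\epsilon$, this is at most $\eta\epsilon$ whenever $\eta \le 1$ and $\mu^2 \le \eta^2\epsilon/(16\Lambda)$.
\end{enumerate}

\section{Proofs for Section~\ref{SecHints}}

\subsection{Proof of Lemma~\ref{LemTrunc}}
\label{AppTrunc}

Let $f_{uw} = A_{uw}(1 - x_u - x_w)_+$. The optimality conditions are
\begin{equation}
\label{EqnKKT}
\sum_w f_{uw} \le D(1 + x_u), \quad \text{with equality if } x_u>0.
\end{equation}
They hold at $x=0$ if all degrees are at most $D$. In general, they force $x_u<1$, so $\sum_wf_{uw} \le 2D$. An edge with $\Abar_{uw}>0$ has $f_{uw}>1/3$. Hence, the support of $\Abar$ has maximum degree at most $6D$.

Now let $\Delta = x - x'$ and $b_u = |f_{uv} - f'_{uv}|$, so that $b_u \le 1$ and $\sum_ub_u \le 4D$. For $u,w \ne v$, we have $f_{uw} - f'_{uw} = -c_{uw}(\Delta_u + \Delta_w)$, for some $c_{uw} = c_{wu} \ge 0$. If $\Delta_u>0$, then $x_u>0$, and~\eqref{EqnKKT} gives $D\Delta_u \le \sum_w(f_{uw} - f'_{uw})$. The case $\Delta_u<0$ is symmetric. Thus, for every $u \ne v$,
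\begin{equation*}
D|\Delta_u| \le b_u - \sum_{w \ne v}c_{uw}(|\Delta_u| - |\Delta_w|),
\end{equation*}
which also holds when $\Delta_u=0$. Summing over $u \ne v$ gives $\sum_{u \ne v}|\Delta_u| \le 4$. Taking $u \ne v$ with the largest $|\Delta_u|$ gives $\max_{u \ne v}|\Delta_u| \le 1/D$.

For $u,w \ne v$, we have $|\Abar_{uw} - \Abar'_{uw}| \le 3(|\Delta_u| + |\Delta_w|) \le 6/D$. The remaining entries of $\Abar - \Abar'$ are at most $1$ in absolute value, and each row has at most $12D$ nonzero entries. The bounds on $r_u$ follow.

\subsection{Proof of Lemma~\ref{LemDec}}
\label{AppDec}

Let $Q = \Dec_G(Y)$. Comparing the objective at $Q$ and $Q^*$ gives
\begin{equation*}
\|N(\Omega^{1/2}Q - Y)\|_F \le \eta\sqrt{2nd} + \|N(\Omega^{1/2}Q^* - Y)\|_F,
\end{equation*}
and part (a) follows from the triangle inequality.

\paragraph{Bounds on $M$.} Let $E = N - N'$, so that $N^2 - N'^2 = NE + EN'$. By Lemma~\ref{LemTrunc}, we have $\omega_u \asymp \omega'_u$ for $u \ne v$, and $\|Pr\|_2^2 \precsim D$. The inequality
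\begin{equation}
\label{EqnSqrt}
|1 - \sqrt{ab}| \le |1-a| + |1-b| \qquad (a,b \ge 0)
\end{equation}
shows that for $u,w \ne v$,
\begin{equation}
\label{EqnE}
|E_{uw}| \le \frac{|\Abar_{uw} - \Abar'_{uw}|}{\sqrt{\omega'_u\omega'_w}} + N_{uw}\left(\frac{r_u}{\omega'_u} + \frac{r_w}{\omega'_w}\right).
\end{equation}
By Lemma~\ref{LemTrunc} and~\eqref{EqnN}, it follows that $\|PEP\|_2 \precsim 1/d$ and
\begin{equation*}
\|PEP\|_F^2 \precsim \frac{1}{d^2}\cdot\frac{1}{D}\sum_ur_u + \frac{\|Pr\|_2^2}{d^3} \precsim \frac{1+\kappa^2}{d}.
\end{equation*}
Row $v$ and column $v$ of $E$ have norm at most $2/\sqrt{d}$. This proves the bounds on $\|M\|_2$ and $\|M\|_F$.

Call a matrix $W$ \emph{flat} if $\|W_u\|_2^2 \precsim \max\{\omega_u,\omega'_u\}$ for all $u$. We claim that $\|MW\|_F \precsim \sqrt{D/d}$ for flat $W$. By~\eqref{EqnN} and~\eqref{EqnE}, row $u \ne v$ of $EPW$ has norm at most $C(r_u + (NPr)_u)/\sqrt{d}$. Also, $\|Ee_v\|_2\|W_v\|_2 \precsim \sqrt{D/d}$. Therefore,
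\begin{equation}
\label{EqnFlat}
\|PEW\|_F \precsim \sqrt{D/d}.
\end{equation}
By~\eqref{EqnN}, both $NPW$ and $N'PW$ are flat. Since $E_{vv}=0$, this gives $\|(EW)_v\|_2 \precsim \sqrt{D}$, so
\begin{equation*}
\|NEW\|_F \le \|PEW\|_F + \|Ne_v\|_2\|(EW)_v\|_2 \precsim \sqrt{D/d}.
\end{equation*}
Next, $N'W$ is the sum of the flat matrix $N'PW$ and a matrix of Frobenius norm $\|N'e_v\|_2\|W_v\|_2 \precsim \sqrt{D/d}$. Applying~\eqref{EqnFlat} to the first and $\|E\|_2 \le 2$ to the second gives $\|PEN'W\|_F \precsim \sqrt{D/d}$. This proves the claim, and hence the last bound in part (b).

\paragraph{Stability.} Let $Q' = \Dec_{G'}(Y)$, $U = \Omega^{1/2}Q$, $U' = \Omega'^{1/2}Q'$, and $H = \eta^2U + N^2(U - Y)$. The gradient of the objective in row $u$ is $2\sqrt{\omega_u}H_u$. The constraints act on each row separately, so $\langle H_u, Q'_u - Q_u\rangle \ge 0$ and $\langle H'_u, Q_u - Q'_u\rangle \ge 0$ for every $u$. Consequently, $\Delta = P\Omega^{1/2}(Q - Q')$ satisfies $\langle\Delta, H - H'\rangle \le 0$. Now write
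\begin{align*}
H - H' &= (\eta^2I + N^2)(U - U') + (N^2 - N'^2)(U' - Y), \\
U - U' &= \Delta + P(\Omega^{1/2} - \Omega'^{1/2})Q' + (I-P)(U - U').
\end{align*}
The second term on the last line has norm at most $\|Pr\|_2/\sqrt{d}$. Using $N^2 \succeq 0$ and $\Delta = P\Delta$, we obtain
\begin{equation*}
\eta^2\|\Delta\|_F \le \frac{2\|Pr\|_2}{\sqrt{d}} + \|Ne_v\|_2\|U_v - U'_v\|_2 + \|MU'\|_F + \|MY\|_F \precsim \sqrt{\frac Dd} + \|MY\|_F,
\end{equation*}
because $U'$ is flat. Finally, $\|\Delta\|_F^2 \ge d\,\|P(Q - Q')\|_F^2$.

\subsection{Proof of Proposition~\ref{PropRenyi}}
\label{AppRenyi}

Let $h = h_\mu$ and $Z = \int h$. The derivative of $\int h_{(1-t)\mu + te_j}$ at $t=0$ is
\begin{equation*}
\frac1\alpha\left(e^{(\alpha-1)s_j}\int\phi_{z_j}^\alpha h^{1-\alpha} - Z\right),
\end{equation*}
where concavity in $t$ and monotone convergence justify differentiating under the integral. These derivatives are nonpositive, and their $\mu$-average is zero. Setting $s^* = \frac{\alpha}{\alpha-1}\log(Z)$, we obtain
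\begin{equation}
\label{EqnCenter}
s_j + D_\alpha(\phi_{z_j}\|R) \le s^*, \quad \text{with equality if } \mu_j>0.
\end{equation}

Write $R = \phi_0e^f$. Given $Y=y$, draw $J$ with probabilities proportional to $\mu_je^{(\alpha-1)s_j}\phi_{z_j}(y)^\alpha$. Direct differentiation gives
\begin{equation*}
\nabla f(y) = \E[z_J \mid Y=y] \in \mathcal{Z}, \qquad \nabla^2f(y) = \alpha\,\mathrm{Cov}(z_J \mid Y=y) \succeq 0.
\end{equation*}
For a standard Gaussian vector $g$ and any $z$, completing the square gives
\begin{equation}
\label{EqnShift}
D_\alpha(\phi_z\|R) = \frac\alpha2\|z\|_2^2 + \frac{1}{\alpha-1}\log\E\left[e^{-(\alpha-1)f(\alpha z + g)}\right].
\end{equation}

\paragraph{Part (a).} By~\eqref{EqnShift}, the gradient of $z \mapsto D_\alpha(\phi_z\|R')$ has the form $\alpha(z - \tilde{z})$, with $\tilde{z} \in \mathcal{Z}'$. Let $2b$ be the claimed upper bound. Integrating the gradient from $z'_j$ to $z_j$ and applying~\eqref{EqnCenter} to the second family, we get $s_j + D_\alpha(\phi_{z_j}\|R') \le s'^* + b$ for all $j$. Hence,
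\begin{equation*}
e^{(\alpha-1)(s^* + D_\alpha(R\|R'))} = \int h^\alpha R'^{1-\alpha} = \sum_j\mu_je^{(\alpha-1)(s_j + D_\alpha(\phi_{z_j}\|R'))} \le e^{(\alpha-1)(s'^* + b)}.
\end{equation*}
Thus, $D_\alpha(R\|R') \le s'^* - s^* + b$. Exchanging the two families and using $D_\alpha \ge 0$ gives $s'^* - s^* \le b$.

\paragraph{Part (c).} Let $V = -\log(R)$ and $\xi = \nabla V(Y) = Y - \nabla f(Y)$. Since $\nabla^2V \preceq I$, we have $-V(y) + \langle t, \nabla V(y)\rangle \le -V(y-t) + \|t\|_2^2/2$. Exponentiating and integrating over $y$ proves the claim.

\paragraph{Part (b).} Let $r = \max_j\|z_j\|_2$, so that $f$ is $r$-Lipschitz. Since $\E[e^{f(g)}]=1$, Gaussian concentration gives $\E[f(g)] \ge -r^2/2$. Applying it again in~\eqref{EqnShift} yields
\begin{equation*}
D_\alpha(\phi_{z_j}\|R) \le \frac{\alpha r^2}{2} + \alpha r^2 + \frac{r^2}{2} + \frac{(\alpha-1)r^2}{2} = 2\alpha r^2.
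\end{equation*}
By~\eqref{EqnCenter}, we then have $s_J \ge s^* - 2\alpha r^2 \ge \max_js_j - 2\alpha r^2$. Integration by parts gives $\E[\xi\xi^T] = \E[\nabla^2V(Y)]$. Therefore,
\begin{equation*}
\E[(Y - z_J)(Y - z_J)^T] = \E[\xi\xi^T] + \E[\mathrm{Cov}(z_J \mid Y)] = I - (\alpha-1)\E[\mathrm{Cov}(z_J \mid Y)] \preceq I.
\end{equation*}

\subsection{Proof of Theorem~\ref{ThmMain}}
\label{AppMain}

Every step commutes with permutations of the nodes, so the algorithm is symmetric. If $\eta>1/(8k)$, the utility bound is trivial, since $|F_A(Q) - F(0)| \le L$ on $\mathcal{S}^n$. Assume $\eta \le 1/(8k)$. We will use
\begin{equation}
\label{EqnParams}
\alpha \le \frac{4\Lambda}{\eta}, \qquad \frac{\sigma^2}{d^2} \le \frac{C_0\rho}{\eta^3} \le \eta^2, \qquad \frac{\sigma^2\ell}{d^2} \le \frac{C_0\Lambda^2\kappa^2}{\eta^3}.
\end{equation}

\paragraph{Privacy.} Let $G, G' \in \mathcal{G}_n$ be adjacent at $v$. We bound the losses of the sequence
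\begin{equation*}
K, \quad Y, \quad (\widetilde{Q}_u)_{u \ne v}, \quad (\thetahat_u)_{u \ne v}, \quad \thetahat_v,
\end{equation*}
which determines the output. By Lemma~\ref{LemTrunc}, we have $|F_{\Abar}(Q) - F_{\Abar'}(Q)| \precsim D/(nd)$ for all $Q \in \mathcal{S}^n$. Line 2 is calibrated to this sensitivity, so the loss of $K$ is at most $\eta\epsilon$.

For the hint, row $u$ of any point in either convex hull has norm at most $\max\{\omega_u,\omega'_u\}^{1/2}/\sigma$. The inner products in Proposition~\ref{PropRenyi}(a) are therefore at most $\sigma^{-2}\sum_u|\omega_u - \omega'_u| \precsim D/\sigma^2$. Hence,
\begin{equation*}
D_\alpha(R\|R') \precsim \frac{\beta D}{nd} + \frac{\alpha D}{\sigma^2} \precsim \frac{\alpha D}{\eta\sigma^2} \le \frac{4\eta\epsilon}{C_0}.
\end{equation*}
For $C_0$ large, (L1) shows that the loss of $Y$ is at most $\eta\epsilon$, except with probability $\delta/3$.

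By Proposition~\ref{PropRenyi}(c), under $G$ we have $Y = \Omega^{1/2}\bar{Q} + \sigma\xi$, with $\bar{Q} \in K^n$ and $\xi$ sub-Gaussian. Lemmas~\ref{LemDec}(b) and~\ref{LemHKZ} give $\|MY\|_F^2 \precsim (D + \sigma^2(\kappa^2 + \ell))/d$, except with probability $\delta/3$. On this event, Lemma~\ref{LemDec}(b) and~\eqref{EqnParams} show that the Gaussian shift in the rows $u \ne v$ satisfies
\begin{equation*}
\mu^2 = \frac{\|P(\Dec_G(Y) - \Dec_{G'}(Y))\|_F^2}{\eta^2} \precsim \frac{\Lambda^2\kappa^2}{\eta^9} = \frac{1}{C_1^{11}}\cdot\frac{\eta^2\epsilon}{\Lambda}.
\end{equation*}
For $C_1$ large, (L2) bounds the loss of $(\widetilde{Q}_u)_{u \ne v}$ by $\eta\epsilon$, except with probability $\delta/3$.

The labels $(\thetahat_u)_{u \ne v}$ have zero loss. Under either graph, the conditional law of $\thetahat_v$ is a mixture of elements of $K$, so it lies in $K$. Its loss is thus at most $\epsilon'$. The losses sum to at most $3\eta\epsilon + \epsilon' = \epsilon$, except with probability $\delta$.

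\paragraph{Utility.} Let $G \in \Gc$, so that $\Abar = A$. Let $Q \in \mathcal{Q}_\epsilon$ attain $\OPT_\epsilon(G)$, and set $\epsilon'' = (1-4\eta)\epsilon \ge \epsilon/2$. For all $u,w,a$, we have
\begin{equation*}
Q_{ua} - e^{\epsilon''}Q_{wa} \le 1 - e^{-4\eta\epsilon} \le 8\eta(e^{\epsilon''} - 1).
\end{equation*}
Hence, the matrix with entries $(1 - 8k\eta)Q_{ua} + 8\eta$ lies in $\mathcal{Q}_{\epsilon''}$. Rounding its column minima down to the grid shows that all its rows lie in one member of $\mathcal{K}$. By Lemma~\ref{LemBasic}, that member has score at least $\OPT_\epsilon(G) - C\eta$.

We have $\log|\mathcal{K}| \precsim \Lambda/\eta$ and $D/(nd) \le \kappa^2$, so the exponential mechanism loses $O(\rho/\eta^2) = O(\eta)$ in expectation. Passing to the net loses $O(\eta)$. Since $\|\Omega^{1/2}Q\|_F^2 \le 2nd$ on $\mathcal{S}^n$, Proposition~\ref{PropRenyi}(b) loses at most $4\alpha nd/(\beta\sigma^2) = 4\eta$. It provides a random $Q^* \in K^n$ with
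\begin{equation*}
\E[F_A(Q^*)] \ge \OPT_\epsilon(G) - C\eta, \qquad \frac{\E\|N(Y - \Omega^{1/2}Q^*)\|_F^2}{nd} \le \frac{k\sigma^2\|N\|_F^2}{nd} \le k\eta^2.
\end{equation*}
By Lemma~\ref{LemDec}(a), we have $\E\|\Dec_G(Y) - Q^*\|_G \precsim \eta$. The projection $\Pi_K$ is a contraction, so by Lemma~\ref{LemBasic}, lines 4 and 5 add $O(\eta + d^{-1/2})$ to this distance. The first bound in Lemma~\ref{LemBasic} completes the proof.

\section{Proof of Theorem~\ref{ThmSDP}}
\label{AppSDP}

We may assume $\eta \le 1/16$. Then
\begin{equation}
\label{EqnParamsSDP}
\frac{\sigma^2}{d^2} \le \min\left\{\eta^2, \frac{C_0\Lambda^2\kappa^2}{\eta^7}\right\}.
\end{equation}
For both criteria, we have $\sum_w|B_{uw}| \le 2\omega_u$. For adjacent graphs, we also have $\sum_{u,w}|B_{uw} - B'_{uw}| \le 4\sum_ur_u$. Indeed, for $a \ge 0$, each partial derivative of $a \mapsto aa^T/(\one^Ta)$ has entrywise $\ell_1$-norm at most $3$.

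\subsection{Privacy analysis}

Let $W = \sigma^{-2}\Omega^{1/2}X\Omega^{1/2}$, $\Sigma = I + W$, and $H = \eta^{-1}\Omega^{-1/2}B\Omega^{-1/2}$. Then $W$ maximizes $\langle H, W\rangle + \log\det(I+W)$ subject to $W \succeq 0$ and $W_{uu} = \omega_u/\sigma^2$. The program is strictly feasible, so there is a vector $\tau$ such that
\begin{equation*}
S := \mathrm{diag}(\tau) - H - \Sigma^{-1} \succeq 0, \qquad SW = 0.
\end{equation*}
Thus, $\tau_uW_{uu} = (HW)_{uu} + (\Sigma^{-1}W)_{uu}$. We have $|(HW)_{uu}| \le 2W_{uu}/\eta$ and $0 \preceq \Sigma^{-1}W \preceq W$, so $|\tau_u| \le 3/\eta$.

Let $G'$ be adjacent to $G$ at $v$. Adding the inequalities $\langle S, W' - W\rangle \ge 0$ and $\langle S', W - W'\rangle \ge 0$ gives
\begin{equation*}
\Tr(\Sigma^{-1}\Sigma') + \Tr(\Sigma'^{-1}\Sigma) - 2n \le \sum_u(\tau_u - \tau'_u)(W'_{uu} - W_{uu}) + \langle H - H', W - W'\rangle.
\end{equation*}
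The sum is at most $6\sum_ur_u/(\eta\sigma^2)$. By~\eqref{EqnSqrt} and $|X_{uw}| \le 1$, we have
\begin{equation*}
\eta\sigma^2|\langle H - H', W\rangle| \le \sum_{u,w}\left|B_{uw} - B'_{uw}\sqrt{\frac{\omega_u\omega_w}{\omega'_u\omega'_w}}\right| \le 8\sum_ur_u,
\end{equation*}
and the same bound holds for $W'$. Hence, the eigenvalues $t_j$ of $\Sigma'^{-1}\Sigma$ satisfy
\begin{equation*}
\sum_j\frac{(t_j-1)^2}{t_j} \le b := \frac{CD}{\eta\sigma^2} = \frac{C\eta^6\epsilon}{C_0\ell\Lambda}.
\end{equation*}
In particular, $t_j \le b+2$ and $\sum_j(t_j-1)^2 \le b(b+2)$.

The loss of $Y$ is distributed as $\frac12\sum_{i \le m}\sum_j((t_j-1)g_{ij}^2 - \log(t_j))$, for independent standard Gaussians $g_{ij}$. Its mean is at most $mb/2$, since $\log(t) \ge 1 - 1/t$. By Bernstein's inequality, it is $O(m\ell(b + \sqrt{b}))$, except with probability $\delta/3$. Since $m \le 2/\eta^2$ and $\ell \le \Lambda\epsilon$, this is at most $\eta\epsilon$ for $C_0$ large.

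The rows of $X^{1/2}$ are unit vectors, so Lemma~\ref{LemDec}(b) gives
\begin{equation*}
\E\|MY\|_F^2 = \|M\Omega^{1/2}X^{1/2}\|_F^2 + \sigma^2\|M\|_F^2 \precsim \frac{D + \sigma^2(1+\kappa^2)}{d}.
\end{equation*}
As $MY$ is a centered Gaussian, Lemma~\ref{LemHKZ} gives $\|MY\|_F^2 \precsim \ell\,\E\|MY\|_F^2$, except with probability $\delta/3$. By Lemma~\ref{LemDec}(b) and~\eqref{EqnParamsSDP}, the shift in the rows $u \ne v$ of $\widetilde{Q}$ then satisfies
\begin{equation*}
\mu^2 \precsim \frac{m}{\eta^2}\cdot\frac{\ell\Lambda^2\kappa^2}{\eta^{11}} \le \frac{2}{C_1^{17}}\cdot\frac{\eta^2\epsilon}{\Lambda}.
\end{equation*}
By (L2), these rows have loss at most $\eta\epsilon$, except with probability $\delta/3$. The vector $g$ and the labels $(\thetahat_u)_{u \ne v}$ have zero loss. The conditional mean of $\thetahat_v$ is at most $\tanh(\epsilon'/2)$ in absolute value, so its loss is at most $\epsilon'$. This proves privacy.

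\subsection{Utility analysis}

Let $\mathrm{SDP}$ be the maximum of $\langle B, \cdot\rangle$ over the feasible set in line 2. Since $0 \le \log\det(I+W) \le \Tr(W) \le 2nd/\sigma^2$, we have $\langle B, X\rangle \ge \mathrm{SDP} - 2\eta nd$.

Write $Y = \Omega^{1/2}U + \sigma m^{-1/2}\xi$, where $U$ has independent $\mathcal{N}(0,X/m)$ columns and $\xi$ is standard Gaussian. Let $U^*_u = \Pi_K(U_u)$. Then
\begin{equation*}
\E\|U_u - U^*_u\|_2^2 \le \E[(\|U_u\|_2^2 - 1)^2] = \frac2m \le 2\eta^2,
\end{equation*}
so $|\E\langle U^*_u, U^*_w\rangle - X_{uw}| \precsim \eta$. Lemma~\ref{LemDec}(a), together with~\eqref{EqnN} and~\eqref{EqnParamsSDP}, gives $\E\|\Dec_G(Y) - U^*\|_G \precsim \eta$. By Lemma~\ref{LemBasic}, we then have $\E\|V - U^*\|_G \precsim \zeta$.

The map $V \mapsto \langle B, VV^T\rangle/(nd)$ is $O(1)$-Lipschitz on $K^n$ with respect to $\|\cdot\|_G$. For the term $\Tr(V^TAV)$, this follows from Cauchy--Schwarz, as in Lemma~\ref{LemBasic}. For the term $\|V^TA\one\|_2^2/(\one^TA\one)$, use $\|V^TA\one\|_2 \le \one^TA\one$ and $\|(V - U^*)^TA\one\|_2 \le 2nd\|V - U^*\|_G$. We conclude that
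\begin{equation}
\label{EqnVectors}
\E\langle B, VV^T\rangle \ge \mathrm{SDP} - C\zeta nd.
\end{equation}

By concavity, $\lambda' = \tanh(\epsilon'/2)$ lies in $[(1-3\eta)\lambda, \lambda]$. For part (a), let $s_u = \mathrm{sign}(\langle V_u, g\rangle)$. Then
\begin{equation*}
\E[F_A(\thetahat)] = (1 - \lambda'^2)\frac{|E|}{nd} + \lambda'^2\,\E[F_A(s)].
\end{equation*}
By~\cite{GW95}, we have $\mprob(s_u \ne s_w \mid V) \ge 0.878(1 - \langle V_u, V_w\rangle)/2$. With~\eqref{EqnVectors}, this gives $\E[F_A(s)] \ge 0.878\,\OPT(G) - C\zeta$.

For part (b), we have $F_A(\thetahat) = \thetahat^TB\thetahat/(2nd)$. Truncating a standard Gaussian at $\pm T$ changes it by $O(e^{-T^2/4})$ in $L^2$. Hence, for $u \ne w$,
\begin{equation*}
\E[\thetahat_u\thetahat_w \mid V] = \frac{\lambda'^2}{T^2}\left(\langle V_u, V_w\rangle + O(e^{-T^2/4})\right).
\end{equation*}
Since $\sum_u|B_{uu}| \le D$, the diagonal contributes $O(1/d)$. Inequality~\eqref{EqnVectors} now gives $\E[F_A(\thetahat)] \ge \lambda'^2T^{-2}(q - Ce^{-T^2/4}) - C\zeta$, and the choice of $T$ completes the proof.

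\section{Proofs for Section~\ref{SecLower}}

\subsection{Proof of Theorem~\ref{ThmConverse}}
\label{AppConverse}

Let $\nu_u = \omega_u/\sum_w\omega_w$. Note that $\delta \le 1/n \le d^{-1/2} \le \kappa$. We begin with a degree-weighted pinning lemma.

Let $Z$ be a random vector in $([k] \cup \{*\})^n$. Let $X$ be its membership matrix, with a zero row wherever $Z_u = *$. For a random set $T \subseteq [n]$ independent of $Z$, let $p_u$ and $p_{uw}$ be the laws of $Z_u$ and $(Z_u,Z_w)$ given $(T,Z_T)$. Define $\bar{X} = \E[X \mid T, Z_T]$ and $\Gamma_{uw} = \|p_{uw} - p_u \otimes p_w\|_1$.

\begin{lemma}
\label{LemPin}
We can choose $T$ so that $\mprob(u \in T) \le \kappa$ for all $u$, $\E|T| \le \kappa nd/D$, and
\begin{equation*}
\E\sum_{u,w}\nu_u\nu_w\Gamma_{uw} \precsim \sqrt{\kappa}, \qquad \E\|X - \bar{X}\|_G^2 \precsim \sqrt{\kappa}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $T_t$ contain each $w$ independently with probability $t\omega_w/(2D)$. The conditional entropy $H(Z_u \mid T_t, Z_{T_t \setminus \{u\}})$ lies in $[0,\log(k+1)]$, and is multilinear in the inclusion probabilities. Its derivative in $t$ is
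\begin{equation*}
-\sum_{w \ne u}\frac{\omega_w}{2D}\,I(Z_u; Z_w \mid T_t, Z_{T_t \setminus \{u,w\}}) \le -\sum_{w \ne u}\frac{\omega_w}{2D}\,I(Z_u; Z_w \mid T_t, Z_{T_t}).
\end{equation*}
The inequality holds because revealing $Z_u$ or $Z_w$ makes the mutual information zero. Take $T = T_t$ with $t$ uniform on $[0,\kappa]$. Integrating over $t$ gives $\sum_{w \ne u}\omega_wI(Z_u; Z_w \mid T, Z_T) \precsim D/\kappa$. By Pinsker's inequality and $\sum_u\omega_u^2 \precsim ndD$, we obtain
\begin{equation*}
\E\sum_{u,w}\omega_u\omega_w\Gamma_{uw}^2 \precsim \frac{ndD}{\kappa}.
\end{equation*}
The first bound follows from Cauchy--Schwarz and $D/(nd) \le \kappa^2$. For the second, use $\|N^2\|_F^2 \le n/d$ to get
\begin{equation*}
\E\|X - \bar{X}\|_G^2 \le \frac{1}{nd}\,\E\sum_{u,w}(N^2)_{uw}\sqrt{\omega_u\omega_w}\,\Gamma_{uw} \precsim \frac{1}{nd}\sqrt{\frac nd}\sqrt{\frac{ndD}{\kappa}} = \sqrt{\kappa}. \qedhere
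\end{equation*}
\end{proof}

The next lemma repairs a constraint that holds on average over pairs.

\begin{lemma}
\label{LemClip}
Let $\psi$ be continuous and increasing on $[0,1]$, with $\psi(s) \le s$. Suppose $y \in [0,1]^n$ satisfies $\sum_{u,w}\nu_u\nu_w(\psi(y_u) - y_w)_+ \le b$. Then there is $s \in [0,1]$ such that truncating the entries of $y$ to $[\psi(s),s]$ preserves $\sum_u\nu_uy_u$, and moves $y$ by at most $2\sqrt{b}$ in $L^1(\nu)$.
\end{lemma}

\begin{proof}
Let $f(s) = \sum_u\nu_u(y_u - s)_+$ and $g(s) = \sum_w\nu_w(\psi(s) - y_w)_+$. Since $g(0) = f(1) = 0$, there is $s$ with $f(s) = g(s)$. Restricting the double sum to $y_u>s$ gives $b \ge \nu(\{u: y_u>s\})\,g(s) \ge f(s)g(s)$.
\end{proof}

\paragraph{Part (a).} Let $\gamma = \kappa^{1/6}$, and let $\mathcal{H}$ be the set of nodes chosen for isolation. Set $Z_u = *$ for $u \in \mathcal{H}$, and $Z_u = \calM(G^\circ)_u$ otherwise. Then $F_{A^\circ}(\calM(G^\circ)) = F_A(X)$. Take $T$ from Lemma~\ref{LemPin}.

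The indicators of the events $\{u \in \mathcal{H}\}$ are independent. Their mutual informations with $(T,Z_T)$ therefore sum to at most $\E|T|\log(k+1)$. By Pinsker's inequality and $\nu_u \le 2D/(nd)$, we have
\begin{equation}
\label{EqnHoles}
\E\sum_u\nu_u|p_u(*) - \gamma| \precsim \sqrt{\kappa}.
\end{equation}

We now use privacy. Fix $u \ne w$, and condition on $\mathcal{H} \setminus \{u,w\}$. Let $G_1$ be the graph $G^\circ$ when $w \in \mathcal{H}$ and $u \notin \mathcal{H}$, and let $G_2$ be the graph in the opposite case. The two cases are equally likely. Exchanging the names of $u$ and $w$ in $G_2$ gives a graph in which $w$ is isolated, and this graph is adjacent to $G_1$ at $u$. By privacy and symmetry, every label $a$ and every event $\mathcal{B}$ determined by the other coordinates of $Z$ satisfy
\begin{equation*}
\mprob(Z_u = a, Z_w = *, \mathcal{B}) \le e^\epsilon\,\mprob(Z_u = *, Z_w = a, \mathcal{B}) + \delta.
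\end{equation*}
For each value of $T$ that avoids $u$ and $w$, take $\mathcal{B} = \{p_{uw}(a,*) > e^\epsilon p_{uw}(*,a)\}$. This gives
\begin{equation*}
\E\left(e^{-\epsilon}p_{uw}(a,*) - p_{uw}(*,a)\right)_+ \le \delta + 2\kappa.
\end{equation*}
Moreover, $|p_{uw}(a,*) - \gamma p_u(a)| \le \Gamma_{uw} + |p_w(*) - \gamma|$, and similarly for $p_{uw}(*,a)$. Define $U \in \mathcal{S}^n$ by $U_{ua} = p_u(a) + p_u(*)/k$. Adding the constant $\gamma/k$ to both $p_u(a)$ and $p_w(a)$ can only decrease $e^{-\epsilon}p_u(a) - p_w(a)$. Thus, Lemma~\ref{LemPin} and~\eqref{EqnHoles} yield
\begin{equation*}
\E\sum_{u,w}\nu_u\nu_w\left(e^{-\epsilon}U_{ua} - U_{wa}\right)_+ \precsim \frac{\sqrt{\kappa}}{\gamma} = \gamma^2.
\end{equation*}

Apply Lemma~\ref{LemClip} to each column of $U$, with $\psi(s) = e^{-\epsilon}s$, to obtain intervals $[e^{-\epsilon}s_a, s_a]$. The column means are preserved and sum to $1$, so $e^{-\epsilon}\sum_as_a \le 1 \le \sum_as_a$. We can therefore move each truncated row toward the upper or lower corner of this box until its sum is $1$. In $\ell_1$-norm, this moves the row no further than the truncation did. We obtain $Q \in \mathcal{Q}_\epsilon$ with $\E\sum_u\nu_u\|Q_u - \bar{X}_u\|_1 \precsim \gamma$. Lemmas~\ref{LemBasic} and~\ref{LemPin} now give
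\begin{equation*}
\E[F_A(X)] \le \E[F_A(\bar{X})] + C\kappa^{1/4} \le \OPT_\epsilon(G) + C\gamma.
\end{equation*}
Finally, each edge is deleted with probability at most $2\gamma$, so $\E|\OPT_\epsilon(G^\circ) - \OPT_\epsilon(G)| \precsim \gamma$.

\paragraph{Part (b).} Apply Lemma~\ref{LemPin} to $Z = \calM(G)$, and let $y_u = p_u(1)$. Exchanging the names of $u$ and $w$ rewires two nodes. As in~\cite{MDFL26}, symmetry and group privacy give
\begin{equation*}
\mprob(Z_u = 1, Z_w = 2, \mathcal{B}) \le e^{2\epsilon}\,\mprob(Z_u = 2, Z_w = 1, \mathcal{B}) + (1 + e^\epsilon)\delta.
\end{equation*}
Choosing $\mathcal{B}$ as in part (a) and applying Lemma~\ref{LemPin}, we obtain
\begin{equation*}
\E\sum_{u,w}\nu_u\nu_w\left(y_u(1 - y_w) - e^{2\epsilon}y_w(1 - y_u)\right)_+ \precsim e^{2\epsilon}\sqrt{\kappa}.
\end{equation*}
If $y_u - y_w \ge \lambda$, then $y_w(1 - y_u) \le (1-\lambda)^2/4 = \lambda/(e^{2\epsilon} - 1)$. The expression in parentheses equals $y_u - y_w - (e^{2\epsilon} - 1)y_w(1 - y_u)$, so it is then at least $y_u - y_w - \lambda$.

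Lemma~\ref{LemClip}, with $\psi(s) = s - \lambda$, now shows that $y$ is within expected $L^1(\nu)$-distance $O(e^\epsilon\kappa^{1/4})$ of a vector $(s-\lambda)\one + \lambda y^*$ in $[0,1]^n$, where $y^* \in [0,1]^n$. By~\eqref{EqnMod}, the modularity of this vector is $\lambda^2$ times that of $y^*$. Rounding $y^*$ independently and using Lemma~\ref{LemBasic} shows that the latter is at most $\OPT(G) + C/\sqrt{d}$. Therefore,
\begin{equation*}
\E[F_A(\calM(G))] \le \lambda^2\,\OPT(G) + Ce^\epsilon\kappa^{1/4}.
\end{equation*}
We also have the trivial bound $F_A(\calM(G)) \le \OPT(G) \le \lambda^2\,\OPT(G) + 4e^{-\epsilon}$. The smaller of the two error terms is $O(\kappa^{1/8})$.

\subsection{Proof of Theorem~\ref{ThmDegree}}
\label{AppDegree}

We may assume that $d$ exceeds a large constant, since otherwise the empty graph suffices. We use $n_1 = \lfloor n/2\rfloor$ \emph{leaves} and $h = \lceil n_1d/D\rceil$ \emph{hubs}, and isolate the remaining nodes. Note that $d/3 \le h \le \min\{n_1, 2n_1d/D\}$. For an $h \times n_1$ matrix $U$, let $\|U\|_\square$ be the maximum of $y^TUx$ over vectors with entries in $[-1,1]$. A bar denotes an average over coordinates, so that $\overline{xp} = \frac{1}{n_1}\sum_jx_jp_j$.

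\paragraph{Construction.} Let $\tau = d/(4h)$. There is a matrix $W \in \{0,1\}^{h \times n_1}$ with row and column sums at most $D$, such that $\|W - \tau\one\one^T\|_\square \precsim n\sqrt{d}$. To see this, sample independent $\mathrm{Ber}(\tau)$ entries. Bernstein's inequality and a union bound over sign vectors give the norm bound in expectation. Each row or column sum $S$ has mean and variance at most $D/4$, so $\E[S\,1\{S>D\}] \le 2\mathrm{Var}(S)/D \le 1$. Zeroing the rows and columns with $S>D$ thus removes at most $n$ ones in expectation. Fix such a matrix $W$. It has at most $n_1d/4 + Cn\sqrt{d} \le nd/2$ ones.

Let $s_i = (-1)^i$, and let $p_j$ be independent and uniform on $[-1,1]$. Given $p$, let $\xi_{ij}$ be independent signs with mean $p_j$. Join hub $i$ to leaf $j$ if $W_{ij}=1$ and $\xi_{ij} = s_i$. The resulting graph lies in $\Gc$, and its biadjacency matrix has entries $U_{ij} = W_{ij}(1 + s_i\xi_{ij})/2$. By Hoeffding's inequality and a union bound,
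\begin{equation*}
\E\left\|U - \frac\tau2(\one\one^T + sp^T)\right\|_\square \precsim n\sqrt{d}.
\end{equation*}

Suppose the hubs have labels $y$ and the leaves have labels $x$, both encoded by $\pm1$. Then
\begin{equation}
\label{EqnHard}
F_A(y,x) = \frac{1}{2nd}\left(2y^TUx - \frac{(y^TU\one + \one^TUx)^2}{2\cdot\one^TU\one}\right) = \frac{n_1}{8n}\left(\overline{ys}\cdot\overline{xp} - \frac{(\bar{x} - \bar{y})^2}{4}\right) + \mathrm{err},
\end{equation}
where $\E[\max_{x,y}|\mathrm{err}|] \precsim d^{-1/2}$. Here, we used the Lipschitz property of $a^2/t$ on $|a| \le t$, and the bound $|\bar{s}| + \E|\bar{p}| \precsim d^{-1/2}$. Taking $y=s$ and $x = \mathrm{sign}(p)$ gives $\E[\OPT(G)] \ge \frac{1}{48} - C/\sqrt{d}$. It remains to bound $\E[\overline{ys}\cdot\overline{xp}]$ when $(y,x)$ is the output of $\calM$.

\paragraph{Approximate privacy.} The graph reveals exactly the signs $\xi_{ij}$ with $W_{ij}=1$. Under the uniform prior, we have
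\begin{equation*}
\E[p_j \mid G] = \frac{\sum_iW_{ij}\xi_{ij}}{2 + \sum_iW_{ij}}, \qquad \text{so} \qquad \E\Big[\sum_iW_{ij}(\xi_{ij} - p_j) \,\Big|\, G\Big] = 2\,\E[p_j \mid G].
\end{equation*}
Let $Z_i = \sum_jW_{ij}(\xi_{ij} - p_j)x_j$. The output is independent of $p$ given $G$, so
\begin{equation*}
2n_1\,\E[\overline{ys}\cdot\overline{xp}] = \E\Big[\overline{ys}\sum_iZ_i\Big] \le \sum_i\E|Z_i|.
\end{equation*}
If $\calM$ is instead run with hub $i$ isolated, its output is independent of $(\xi_{ij})_j$ given $p$. Hoeffding's inequality applies in that case, and privacy gives
\begin{equation*}
\mprob(|Z_i|>t) \le 2e^{\epsilon - t^2/(2D)} + \delta.
\end{equation*}
Since $|Z_i| \le 2D$ and $D\delta \le 1$, we obtain $\E|Z_i| \precsim \sqrt{(1+\epsilon)D}$. Hence, $\E[\overline{ys}\cdot\overline{xp}] \precsim \frac{h}{n_1}\sqrt{(1+\epsilon)D} \precsim d\sqrt{(1+\epsilon)/D}$, and~\eqref{EqnHard} gives the claim.

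\paragraph{Pure privacy.} Isolating all $h$ hubs gives the empty graph, on which the output is independent of $p$. By group privacy and Hoeffding's inequality, $\mprob(|\overline{xp}|>t) \le 2e^{\epsilon h - n_1t^2/2}$. Thus, $\E|\overline{xp}| \precsim \sqrt{(1 + \epsilon h)/n_1} \precsim \sqrt{\epsilon d/D} + d^{-1/2}$.

\subsection{Proof of Corollary~\ref{CorRate}}
\label{AppRate}

In case (a), we have $\rho \to 0$ and $\epsilon \to \infty$, so Theorem~\ref{ThmMain} and the bound $\OPT_\epsilon \ge \OPT - Ce^{-\epsilon}$ give consistency. In case (b), apply the exponential mechanism to the score $F_{\Abar}$ on $[k]^n$. By Lemma~\ref{LemTrunc}, its sensitivity is $O(D/(nd))$, so the expected error is $O(D/(\epsilon d))$.

For necessity in case (a), suppose $\epsilon d^2/D$ is bounded along a subsequence. Since $\epsilon \succsim 1$, we have $(1+\epsilon)d^2/D \le b$ there, for some constant $b$. Apply Theorem~\ref{ThmDegree} with $ad$ in place of $d$, where $a \in (0,1)$ is a constant. We have $\mathcal{G}_{n,ad,D} \subseteq \Gc$, and modularity is homogeneous of degree one. The worst-case error is therefore at least $a(c - Ca\sqrt{b} - o(1))$, which stays bounded away from zero if $a$ is small enough. In case (b), if $\epsilon d/D \le b$ along a subsequence, the same argument gives the lower bound $a(c - C\sqrt{ab} - o(1))$.

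\end{document}
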